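# How Stable Can a Small Frame Be? Near-Optimal Lipschitz Bounds for Permutation Frame Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame averaging makes an arbitrary model permutation invariant by averaging it over a few input-dependent orderings. Small weighted frames are known to preserve continuity. It has remained open whether they can also preserve Lipschitz constants, as the average over all $n!$ orderings does. We answer this question for clouds of $n$ points in any fixed dimension $d\ge2$, and for every $\ell_p$ norm. We construct a single frame of size $\tilde O(n^4)$ which increases Lipschitz constants by a factor $O(n^{1-1/p}\log^4n)$, simultaneously for all $p$. In particular, for the norm underlying the earth mover's distance the loss is only polylogarithmic. We then show that this frame is optimal up to logarithmic factors, even among frames of size $2^{n/4}$, and that for $p=1$ a logarithmic loss is unavoidable at polynomial size. Finally, we prove that for every $p>1$ a bounded, or even subpolynomial, loss requires $(n!)^{1-o(1)}$ orderings.

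## 1 Introduction

A model for point clouds should not depend on the order in which the points are listed. One way to guarantee this is to symmetrize an unconstrained backbone. Group averaging evaluates the backbone on all orderings, canonization [1] on one ordering, and frame averaging [2] on a small set of orderings chosen according to the input.

These methods affect regularity very differently. Group averaging never increases a Lipschitz constant (see, e.g., [3]), so robustness and generalization guarantees stated in terms of this constant survive symmetrization. In contrast, Dym, Lawrence and Siegel [4] proved that in dimension $d\geq2$, no canonization and no unweighted frame smaller than the whole group preserves even continuity. They restored continuity using *weighted* frames of polynomial size, and left open whether stronger forms of regularity, such as a bounded Lipschitz constant, can be preserved.

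We study the *Lipschitz loss* of a weighted frame, the largest factor by which it can increase a Lipschitz constant. We obtain three results for fixed $d\ge2$.

1. **A small and stable frame:** There is a frame of size $\tilde O(n^4)$ whose loss in the $\ell_p$ norm is $O(n^{1-1/p}\log^4n)$, for all $p\in[1,\infty]$ (Section 2).
2. **Matching lower bounds:** Every frame of size at most $2^{n/4}$ has loss $\Omega(n^{1-1/p})$. For $p=1$, every frame of polynomial size has loss $\Omega(\log n)$ (Section 3).
3. **Bounded loss needs factorial size:** For $p>1$, a frame with loss $n^{o(1)}$ has size $(n!)^{1-o(1)}$ (Section 4).

### 1.1 Related Work

**Continuous frames.** Weighted and probabilistic symmetrization were proposed in [5, 6]. The closest work to ours is [4], which constructs continuity preserving frames with about $n^{2(d-1)}$ orderings, and shows that linearly many are needed. For clouds of distinct points, [7] studies the minimal size through the Schwarz genus of configuration spaces. These results are topological and do not bound the Lipschitz loss. The canonization of [8] is locally Lipschitz almost everywhere, which does not control its jumps.

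**Hierarchical grids.** Space-filling curve canonizations round the points to grid cells, order the cells, and apply this order to the original points [9, 3]. We use the same three steps, with a different rounding and a different order. Randomly shifted grids are a standard tool for the earth mover's distance [10, 11], where they incur a factor equal to the number of scales. We avoid this factor by combining the heavy/light distinction of [12] with a harmonic sum as in [13].

**Stable assignments.** Assigning a set of items to slots, so that replacing one item moves few others, is the memoryless worker-task assignment problem. Polylogarithmic solutions are known [14], and a related problem arises in history-independent allocation [15]. We need a version in which a small move of one item has a proportionally small cost, at infinitely many scales. Our solution uses min-wise hashing [16] as an ingredient.

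### 1.2 Notation

**Point clouds.** A cloud is $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, where $n,d\ge2$. We write $|\cdot|$ for the Euclidean norm, and $\|X\|_p$ for the $\ell_p$ norm of $(|x_1|,\dots,|x_n|)$. For $\sigma\in S_n$ let $X_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(n)})$. We say that *slot* $j$ holds point $\sigma(j)$. The quotient of $\|\cdot\|_p$ by $S_n$ is the $p$-Wasserstein distance, up to normalization. Logarithms are natural unless stated otherwise, and $c,C$ denote positive universal constants.

**Frames.** A *frame of size at most $N$* assigns to each $X$ a probability measure $\nu_X$ on the orbit $\{X_\sigma\}$ with at most $N$ atoms, such that $\nu_{X_\sigma}=\nu_X$ for all $\sigma$. It turns a backbone $F:\mathbb R^{d\times n}\to\mathbb R$ into the invariant function
$$\mathcal I_\nu F(X)=\int F\,d\nu_X .$$
These are the operators given by the weighted frames of [4], written in terms of reordered inputs rather than group elements.

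**Lipschitz loss.** Let $\mathrm{Lip}_p$ denote the Lipschitz constant with respect to $\|\cdot\|_p$. The loss of $\nu$ is
$$\Lambda_p(\nu)=\sup\{\mathrm{Lip}_p(\mathcal I_\nu F):\ \mathrm{Lip}_p(F)\le1\}.$$
It does not change if the norm is rescaled. Since $\mathcal I_\nu$ fixes invariant functions, $\Lambda_p(\nu)\ge1$. Group averaging has loss $1$.

## 2 A Small Frame with a Small Loss

We begin with the positive result.

**Theorem 2.1** (Proof in A.1). *For all $n,d\geq 2$ there is a frame $\nu$ of size at most $N_0=Cd^2n^4\log^7(nd)$ such that*
$$\Lambda_p(\nu)\le C\,d\,n^{1-1/p}\log^4n\qquad\text{for all }p\in[1,\infty].$$

The frame first gives each point a random discrete address, and then orders the addresses. Set
$$K=\lceil10(1+\log n)\rceil,\quad q=\lceil\log n\rceil+1,\quad L=\lceil4q\log n\rceil,\quad Q=\lceil4K\sqrt d\rceil+2,$$
and let $\mathcal A=(\mathbb Z/Q\mathbb Z)^d$. An *address* is a sequence $w\in(\mathcal A\cup\{*\})^{\mathbb Z}$ with at most $L$ entries different from $*$. Its indices are called *levels*, and level $a$ corresponds to the length $r_a=K^{-a}$.

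For $w\ne w'$ let $\delta(w,w')=r_a$, where $a$ is the smallest level at which they differ, and let $\delta(w,w)=0$. This is an ultrametric. For multisets $W,W'$ of equally many addresses, $\mathrm{EMD}(W,W')$ is the least total $\delta$-cost of a bijection between them.

**Lemma 2.2** (Proof in A.1). *There are addresses $w_i(X)=w_i(X;s,t)$, for $(s,t)\in[0,1)^2$, which are permuted together with the points of $X$ and satisfy the following.*

1. *For fixed $X$, the list of addresses takes at most $(nL+1)(dnL+1)$ values.*
2. *Always $|x_i-x_j|\le4K\,\delta(w_i(X),w_j(X))$.*
3. *For uniform $(s,t)$ and all $X,Y$,*
$$\mathbb E\sum_i\delta(w_i(X),w_i(Y))\le Cd\log^2n\,\|X-Y\|_1.$$

*Proof idea.* Recording a randomly shifted grid cell at every level would cost $d\|X-Y\|_1$ per level, and there are infinitely many levels. However, a cluster which holds a majority of the points in its surroundings can be identified without coordinates, and we denote it by $*$. A point needs coordinates only when the number of its neighbors drops by a constant factor. This happens at no more than $L$ levels.

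**Lemma 2.3** (Proof in A.1). *There are $M\le Cdn^2\log^3(nd)$ maps $O_1,\dots,O_M$, each of which lists every multiset of $n$ addresses in some order, such that for all $W,W'$,*
$$\frac1M\sum_{m=1}^M\sum_{j=1}^n\delta\big(O_m(W)_j,O_m(W')_j\big)\le4K\,\mathrm{EMD}(W,W').$$

*Proof idea.* Sorting is unsuitable, since moving one address shifts all the addresses it passes. Instead we fill the slots one at a time by correlated random draws. When $k$ addresses remain, a draw costs an $O(1/k)$ fraction of the distance between the remaining multisets, and increases this distance by a factor $1+O(1/(Kk))$. The draws depend on the levels only through their relative order, so a union bound reduces the randomness to $M$ fixed seeds.

> **Conclusion 1.** For the earth mover's distance, polynomially many orderings preserve Lipschitz constants up to a polylogarithmic factor.

## 3 The Price of a Small Frame

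The factor $n^{1-1/p}$ in Theorem 2.1 comes from the inequality $\|X\|_1\le n^{1-1/p}\|X\|_p$, and might appear wasteful. We now show that no small frame avoids it.

**Theorem 3.1** (Proof in A.2). *For all $n,d\ge2$ and $p\in[1,\infty]$, every frame of size at most $N$ satisfies*
$$\Lambda_p(\nu)\ge\frac{\lfloor n/2\rfloor-\log_2N}{2\pi\,n^{1/p}}.$$

*Proof idea.* Arrange the points in rotating pairs. A half turn exchanges the two points of a pair. So for each pair, the frame either spends one bit of entropy or moves weight between orderings during the rotation. We give the pairs radii of very different magnitudes. A single Lipschitz backbone can then detect the *sum* of all these movements, whatever the value of $p$. Moving all the points at unit speed, on the other hand, has norm only $n^{1/p}$.

Together with Theorem 2.1, this determines the optimal loss over an exponentially wide range of sizes.

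**Corollary 3.2.** *If $N_0\le N\le2^{n/4}$, then for every $p\in[1,\infty]$,*
$$c\,n^{1-1/p}\ \le\ \inf_{\nu\text{ of size}\le N}\Lambda_p(\nu)\ \le\ Cd\,n^{1-1/p}\log^4n.$$

For $p=1$ this leaves room for a bounded loss. The next theorem excludes it at polynomial size.

**Theorem 3.3** (Proof in A.2). *For all $n,d\ge2$, every frame of size at most $N$ satisfies*
$$\Lambda_1(\nu)\ge c\log\frac{n}{\log 2N}.$$

*Proof idea.* We use a binary tree of pairs of clusters. Moving one point slightly rotates every pair of clusters that contains it. Each level of the tree with many more than $\log N$ pairs contributes a constant to the loss.

> **Conclusion 2.** In fixed dimension, the optimal loss of a polynomial size frame is $n^{1-1/p}$ up to logarithmic factors, and it is unbounded for every $p$. Allowing $2^{n/4}$ orderings does not improve the exponent.

## 4 How Large Is a Frame with Bounded Loss?

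Theorem 3.1 gives no information between $2^{n/2}$ and $n!$ orderings. Somewhere in this range the optimal loss decreases to $1$. We show that for $p>1$ it remains polynomial almost until the end.

**Theorem 4.1** (Proof in A.3). *For all $n,d\ge2$ and $p\in[1,\infty]$, every frame of size at most $N$ satisfies*
$$\Lambda_p(\nu)\ge e^{-C\sqrt{\log n}}\left(\frac{n}{N^{1/n}}\right)^{1-1/p}.$$
*In particular, if $N\le(n!)^\alpha$ with $\alpha\in[0,1]$, then $\Lambda_p(\nu)\ge n^{(1-\alpha)(1-1/p)-o(1)}$.*

*Proof idea.* We replace the pairs by Cantor-like groups whose points are indexed by strings of digits, and split the entropy of the frame according to these digits. A stable frame is nearly invariant under permutations of the last digit, so this digit carries almost full entropy. It is also nearly invariant under exchanging consecutive digits. Hence each digit carries almost as much entropy as the next one, and the total entropy is almost full.

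> **Conclusion 3.** For every $p>1$, including the Frobenius norm, preserving Lipschitz constants up to a bounded factor requires $(n!)^{1-o(1)}$ orderings.

## 5 Conclusion

We have determined, up to logarithmic factors, how well small frames can preserve the Lipschitz constant of a point cloud model. The answer depends strongly on the norm. For $p=1$ a polynomial size frame comes within a polylogarithmic factor of group averaging. For $p>1$ the loss is polynomial unless the size is $(n!)^{1-o(1)}$.

**Limitations and Future Work.** The bounds in Corollary 3.2 differ by a factor $d\log^4n$. For frames of size $(n!)^\alpha$ with $0<\alpha<1$, we do not know whether the exponent in Theorem 4.1 is sharp. Our lower bounds use clouds with widely separated scales, and better frames may exist when the ratio of the diameter to the minimal distance is restricted. Finally, the size in Theorem 2.1 is too large for direct use, and it would be interesting to reduce it to nearly linear.

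## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 2.2.** Let $\psi$ equal $1$ on $[0,1]$, equal $0$ on $[2,\infty)$, and be linear in between. Define the soft neighbor counts
$$m_{i,a}=\sum_{j=1}^n\psi(|x_i-x_j|/r_a).$$
They lie in $[1,n]$ and are nonincreasing in $a$. Let $\beta_{i,a}$ be the number $3-4m_{i,a}/m_{i,a-q}$, clipped to $[0,1]$. The entry of $w_i$ at level $a$ is
$$w_{i,a}=\begin{cases}\big\lfloor\sqrt d\,x_i/r_a+t\mathbf 1\big\rfloor\bmod Q&\text{if }s<\beta_{i,a},\\ *&\text{otherwise,}\end{cases}$$
where the floor is taken coordinatewise. This definition commutes with permutations.

If $\beta_{i,a}>0$, then $\log(m_{i,a-q}/m_{i,a})>\log(4/3)>1/4$. These logarithms are nonnegative for all $a$, and their sum over $a$ telescopes to at most $q\log n$. So for each $i$, at most $L$ levels have $\beta_{i,a}>0$, and $w_i$ is an address.

*Part 1.* The variable $s$ is compared with at most $nL$ nonzero thresholds. Each of the at most $dnL$ relevant floors changes at most once as $t$ runs over $[0,1)$.

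*Part 2.* We claim that if $w_i,w_j$ agree at all levels up to and including $a$, then $|x_i-x_j|\le4r_a$. This implies Part 2, including the case $w_i=w_j$.

The claim is trivial when $r_a$ exceeds the diameter of $X$. By induction we may therefore assume $|x_i-x_j|\le4r_{a-1}$.

Suppose that the common entry at level $a$ is in $\mathcal A$. Before reduction modulo $Q$, the two integer vectors differ by at most $4K\sqrt d+1<Q$ in every coordinate. They are therefore equal, and $|x_i-x_j|\le r_a$.

Suppose that the common entry is $*$. Then $\beta_{i,a},\beta_{j,a}<1$, so
$$m_{i,a}>\tfrac12m_{i,a-q},\qquad m_{j,a}>\tfrac12m_{j,a-q}.\tag{1}$$
If $|x_i-x_j|>4r_a$, the balls of radius $2r_a$ around $x_i$ and $x_j$ are disjoint. Both lie within distance $4r_{a-1}+2r_a\le r_{a-q}$ of each of $x_i,x_j$. Hence $m_{i,a}+m_{j,a}\le\min(m_{i,a-q},m_{j,a-q})$, which contradicts (1).

*Part 3.* Let $u_i=y_i-x_i$. A union bound over the coordinates shows that the grid cells of $x_i,y_i$ at level $a$ differ with probability at most $d|u_i|/r_a$. Since $s,t$ are independent,
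$$\mathbb P\big(w_{i,a}(X)\ne w_{i,a}(Y)\big)\le|\beta_{i,a}(X)-\beta_{i,a}(Y)|+\beta_{i,a}(X)\,d|u_i|/r_a .$$
We apply this bound to the pieces of increasingly fine partitions of the segment from $X$ to $Y$, along which $\beta_{i,a}$ is Lipschitz. We then multiply by $r_a$ and sum over $i,a$. This gives
$$\mathbb E\sum_i\delta(w_i(X),w_i(Y))\le\int_0^1\sum_{i,a}\Big(r_a|\dot\beta_{i,a}|+d\,\beta_{i,a}|u_i|\Big),\tag{2}$$
where the dot denotes the derivative along the segment. The second terms sum to at most $dL\|X-Y\|_1$.

For the first terms, we have almost everywhere
$$|\dot\beta_{i,a}|\le\frac{4|\dot m_{i,a}|}{m_{i,a-q}}+4|\dot m_{i,a-q}|,\qquad r_a|\dot m_{i,a}|\le\sum_{j:\ r_a\le|x_i-x_j|\le2r_a}(|u_i|+|u_j|).$$
Here the $x_i$ denote the current points on the segment. The intervals $[r_a,2r_a]$ are disjoint, so each pair $(i,j)$ appears for at most one $a$. It follows that
$$\sum_{i,a}r_a|\dot m_{i,a-q}|\le2nK^{-q}\|X-Y\|_1\le2\|X-Y\|_1.$$

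Let $k_{ij}$ be the number of points within distance $|x_i-x_j|$ of $x_i$. Then $\sum_{j\ne i}1/k_{ij}\le\sum_{k=2}^n1/k\le\log n$. If $|x_i-x_j|\le2r_a$, then $m_{i,a-q}\ge\max(k_{ij},k_{ji})$, because $r_{a-q}\ge4r_a$. Therefore
$$\sum_{i,a}\frac{r_a|\dot m_{i,a}|}{m_{i,a-q}}\le\sum_{i\ne j}\Big(\frac{|u_i|}{k_{ij}}+\frac{|u_j|}{k_{ji}}\Big)\le2\log n\,\|X-Y\|_1 .$$
Thus (2) is at most $(dL+8\log n+8)\|X-Y\|_1$, and $L\le C\log^2n$. ∎

**Drawing one address.** To prove Lemma 2.3 we first define a random draw $S(W)$ from a nonempty multiset $W$ of at most $n$ addresses. The *marks* of $w$ are the pairs $(a,w_a)$ with $w_a\ne*$, listed by increasing level. A missing mark is considered to have level $\infty$.

The seed of the draw consists of independent uniform variables $U_\ell,P_\ell(\lambda,i)\in(0,1)$, for $1\le\ell\le L+1$, $\lambda\in\mathcal A$ and $1\le i\le n$. The marks of $S(W)$ are chosen in stages. At stage $\ell$, let $V$ consist of the addresses of $W$ whose first $\ell-1$ marks are those already chosen.

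- **Level step.** List the levels of the $\ell$-th marks in $V$ in nondecreasing order, and choose the one in position $\lceil U_\ell|V|\rceil$. Call it $a$. If $a=\infty$, output the address formed by the marks chosen so far.
- **Letter step.** Let $n_\lambda$ be the number of addresses in $V$ whose $\ell$-th mark is $(a,\lambda)$. Among the pairs $(\lambda,i)$ with $1\le i\le n_\lambda$, take the one minimizing $P_\ell(\lambda,i)$. The next mark is $(a,\lambda)$.

Every choice is made with probability proportional to the number of addresses consistent with it. So a sequence of choices consistent with $v$ addresses is made with probability $v/|W|$. We write $W^-=W-\{S(W)\}$.

**Lemma A.1.** *If $|W|=|W'|=k$ and both draws use the same seed, then*
$$\mathbb E\,\delta(S(W),S(W'))\le\frac5k\,\mathrm{EMD}(W,W'),\qquad \mathbb E\,\mathrm{EMD}(W^-,W'^-)\le\Big(1+\frac{10}{Kk}\Big)\mathrm{EMD}(W,W').$$

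*Proof.* We can pass from $W$ to $W'$ by replacing one address at a time along an optimal bijection. By the triangle inequality, it suffices to treat the replacement of a single $w$ by $w'\neq w$. Write $S,S'$ for the two outputs, and $\delta_0=\delta(w,w')=K^{-a_0}$.

Let $\ell_0$ be the first index at which the marks of $w,w'$ differ. The smaller of the levels of these two marks is $a_0$. The two runs see the same counts before stage $\ell_0$.

If $S\ne S'$, consider the first step at which the runs disagree. The marks chosen before this step form an initial segment of the marks of $w$ or of $w'$. We bound the probability that $S,S'$ first differ at a given level $a$.

*Disagreement in a level step.* Let $V,V'$ be the current multisets, and let $G,G'$ be the distribution functions of the levels listed in this step. Then $|G(a)-G'(a)|\le1/\max(|V|,|V'|)$. The outputs first differ at the smaller of the two chosen levels. For this level to be $a$, the variable $U_\ell$ must lie between $G(a)$ and $G'(a)$. The step is reached with probability at most $|V|/k$, so it contributes at most $1/k$.

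At stage $\ell_0$ there is one relevant step, and $G(a)=G'(a)$ for $a<a_0$. At stage $\ell_0+i$, with $i\geq1$, there are at most two relevant steps, and all their levels are at least $a_0+i$. Thus at most $2j+1$ steps contribute to the level $a_0+j$.

*Disagreement in a letter step.* The two sets of pairs $(\lambda,i)$ are equal, except for at most one extra pair due to $w$ in the first run and at most one due to $w'$ in the second. The runs disagree only if one of them selects its extra pair. Each of $w,w'$ has at most one mark at level $a$, and the corresponding pair is reached and selected with probability at most $1/k$. These steps contribute at most $2/k$ to each level $a\ge a_0$, and nothing to smaller levels.

Altogether, $S,S'$ agree before level $a_0$, and they first differ at level $a_0+j$ with probability at most $(2j+3)/k$. Since $K\geq5$, we have $\sum_{j\ge1}(2j+3)K^{-j}\le7/K$. This proves the first inequality.

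By Kantorovich duality, EMD depends only on the difference of the two counting measures. Hence
$$\mathrm{EMD}(W^-,W'^-)=\mathrm{EMD}(\{w,S'\},\{w',S\}).\tag{3}$$
If $S,S'$ agree at level $a_0$, we bound (3) by $\delta_0+\delta(S,S')$.

Otherwise the runs disagreed at stage $\ell_0$, and all four addresses agree before level $a_0$. We claim that at level $a_0$, either $S$ agrees with $w$ or $S'$ agrees with $w'$. For a letter step, this holds because a run selected its extra pair. For a level step, assume by symmetry that $G(a_0)>G'(a_0)$. Then $w'$ has no mark at level $a_0$, and the second run chooses a larger level, so both $w'$ and $S'$ have the entry $*$. Matching the two agreeing addresses bounds (3) by $\delta_0+\delta_0/K$.

The second case has probability at most $3/k$. So the expectation of (3) is at most $\delta_0+7\delta_0/(Kk)+3\delta_0/(Kk)$. ∎

**Proof of Lemma 2.3.** Let $O(W)$ be obtained by drawing and removing an address $n$ times, with independent seeds. Write $H_n=\sum_{k\le n}1/k$, so that $H_n\le K/10$. Iterating Lemma A.1 gives
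$$\mathbb E\sum_j\delta(O(W)_j,O(W')_j)\le5H_ne^{10H_n/K}\,\mathrm{EMD}(W,W')\le2K\,\mathrm{EMD}(W,W').$$

It remains to fix the seeds. As before, it suffices to treat pairs $W,W'$ which differ by replacing one $w$ by $w'$, with $\delta(w,w')=K^{-a_0}$. Put
$$Z=\sum_j\delta(O(W)_j,O(W')_j)\big/\delta(w,w').$$
Erasing all marks of level at least $a_0$ commutes with drawing and removing an address, and it makes $W$ and $W'$ equal. So $O(W)_j$ and $O(W')_j$ agree before level $a_0$. Hence $0\le Z\le n$, and $\mathbb EZ\le2K$.

The $n+1$ addresses involved have marks on at most $(n+1)L$ levels. Renumber these levels as $1,2,\dots$, preserving their order. This commutes with $O$, since a draw only compares levels and its seed is not indexed by them. It can only shrink the gaps between levels, so it can only increase $Z$. It therefore suffices to treat renumbered pairs, of which there are at most
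$$T=\big((n+1)LQ^d+1\big)^{(n+1)L}.$$

Take $M=\lceil n\log T\rceil\le Cdn^2\log^3(nd)$ independent copies of $O$. By the multiplicative Chernoff bound, the average of the $M$ values of $Z$ exceeds $4K$ with probability at most $e^{-2KM/(3n)}<1/T$. Some choice of the copies thus works for all pairs. ∎

**Proof of Theorem 2.1.** Given $m,s,t$, apply $O_m$ to the multiset of addresses of $X$, and replace every address by its point. Call the result $c_{m,s,t}(X)$. It is well defined, since points with equal addresses coincide by Lemma 2.2(2). It belongs to the orbit of $X$ and depends only on this orbit.

Let $\nu_X$ be the law of $c_{m,s,t}(X)$ for independent uniform $m,s,t$. By Lemma 2.2(1) it has at most $M(nL+1)(dnL+1)\le N_0$ atoms.

Fix $X,Y$. Write $c_{m,s,t}(X)=X_\sigma$ and $c_{m,s,t}(Y)=Y_\tau$, where $\sigma,\tau$ list the respective addresses in the order given by $O_m$. By Lemma 2.2(2),
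$$\begin{aligned}\|X_\sigma-Y_\tau\|_p&\le\|X_\tau-Y_\tau\|_p+\|X_\sigma-X_\tau\|_1\\&\le\|X-Y\|_p+4K\sum_j\Big[\delta\big(w_{\sigma(j)}(X),w_{\tau(j)}(Y)\big)+\delta\big(w_{\tau(j)}(Y),w_{\tau(j)}(X)\big)\Big].\end{aligned}$$
By Lemma 2.3, the average of the last sum over $m$ is at most $(4K+1)\sum_i\delta(w_i(X),w_i(Y))$. Averaging over $s,t$ and using Lemma 2.2(3), we obtain for every $F$ with $\mathrm{Lip}_p(F)\le1$,
$$|\mathcal I_\nu F(X)-\mathcal I_\nu F(Y)|\le\|X-Y\|_p+Cd\log^4n\,\|X-Y\|_1 .$$
The theorem follows from $\|X-Y\|_1\le n^{1-1/p}\|X-Y\|_p$. ∎

### A.2 Proofs for Section 3

In all lower bounds we fix a frame of size at most $N$ with $\Lambda=\Lambda_p(\nu)<\infty$, and we use clouds contained in a plane.

If the points of $X$ are distinct, then $\mu_X(\sigma)=\nu_X(\{X_\sigma\})$ is a probability measure on $S_n$ with at most $N$ atoms. Invariance of the frame means that
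$$\sigma\sim\mu_X\quad\Longrightarrow\quad g^{-1}\sigma\sim\mu_{X_g}.\tag{4}$$
We write this as $\mu_{X_g}=g^{-1}\mu_X$. For a pseudometric $D$ on $S_n$ and a signed measure $\alpha$ of total mass zero, define the seminorm
$$\|\alpha\|_D=\max\Big\{\sum_\sigma f(\sigma)\alpha(\sigma):\ |f(\sigma)-f(\tau)|\le D(\sigma,\tau)\text{ for all }\sigma,\tau\Big\}.$$

The following lemma shows that transport costs at separated scales add up, for every $p$.

**Lemma A.2.** *Let $D_1,\dots,D_J$ be pseudometrics on $S_n$ with values in $\{0\}\cup[\frac1{2n},1]$, and let $T_1,\dots,T_J>0$ satisfy $T_{j+1}\le T_j/(4n)$. Suppose that $X$ has distinct points and*
$$\|X_\sigma-X_\tau\|_p\ge T_jD_j(\sigma,\tau)\qquad\text{for all }j,\sigma,\tau.\tag{5}$$
*Then every $Y$ with distinct points satisfies*
$$\sum_jT_j\|\mu_Y-\mu_X\|_{D_j}\le4\Lambda\|Y-X\|_p .$$

*Proof.* Choose $f_j$ attaining $\|\mu_Y-\mu_X\|_{D_j}$. After adding a constant, it has values in $[0,1]$. Let $f=\sum_jT_jf_j$. If $j$ is the first index with $D_j(\sigma,\tau)>0$, then
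$$|f(\sigma)-f(\tau)|\le T_jD_j(\sigma,\tau)+\sum_{i>j}T_i\le T_jD_j(\sigma,\tau)+\frac{T_j}{2n}\le2\|X_\sigma-X_\tau\|_p .$$
If there is no such index, then $f(\sigma)=f(\tau)$. By McShane's extension theorem, there is a $2$-Lipschitz $F$ on $\mathbb R^{d\times n}$ with $F(X_\sigma)=f(\sigma)$. Since $|F(Y_\sigma)-f(\sigma)|\le2\|Y-X\|_p$,
$$\sum_\sigma f(\sigma)(\mu_Y-\mu_X)(\sigma)\le\mathcal I_\nu F(Y)-\mathcal I_\nu F(X)+2\|Y-X\|_p\le(2\Lambda+2)\|Y-X\|_p .$$
The lemma follows because $\Lambda\ge1$. ∎

Taking $J=1$ and the discrete metric shows that $\mu_X$ is locally Lipschitz on clouds with distinct points. By Rademacher's theorem, it is differentiable almost everywhere along any Lipschitz parametrization of such clouds.

**Lemma A.3.** *Let $D_j,T_j$ be as in Lemma A.2. Let $X(\theta)$, for $\theta$ in an open box in $\mathbb R^J$, be clouds with distinct points satisfying (5). Suppose that each point depends on at most one parameter $\theta_j$, and is $v_j$-Lipschitz in it. Then for almost every $\theta$,*
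$$\sum_j\frac{T_j}{v_j}\,\|\partial_j\mu_{X(\theta)}\|_{D_j}\le4\Lambda n^{1/p}.$$

*Proof.* For signs $\epsilon_i\in\{\pm1\}$, move the parameters with velocities $\epsilon_i/v_i$. Every point moves at speed at most $1$. At a point of differentiability, Lemma A.2 gives
$$\sum_jT_j\Big\|\sum_i\frac{\epsilon_i}{v_i}\partial_i\mu\Big\|_{D_j}\le4\Lambda n^{1/p}.$$
Average over independent uniform signs. In the $j$-th term, apply Jensen's inequality to the signs other than $\epsilon_j$. ∎

**Proof of Theorem 3.1.** Let $J=\lfloor n/2\rfloor$ and $\rho_j=(4n)^{-j}$. Pair $j$ consists of the points
$$(10j,0)\pm\rho_j(\cos\theta_j,\sin\theta_j).$$
If $n$ is odd, put the last point at the origin. Let $\xi_j(\sigma)\in\{\pm1\}$ record which point of pair $j$ is in the earlier slot. Let $D_j(\sigma,\tau)$ be the indicator that $(\xi_1,\dots,\xi_j)$ differs at $\sigma$ and $\tau$.

If $D_j(\sigma,\tau)=1$, some slot holds a point of a pair $i\le j$ under $\sigma$, and a different point under $\tau$. These two points are at distance at least $2\rho_i\ge2\rho_j$. So Lemma A.3 applies with $T_j=2\rho_j$ and $v_j=\rho_j$, and gives $\sum_j\|\partial_j\mu\|_{D_j}\le2\Lambda n^{1/p}$ almost everywhere.

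Put $\Delta_j(\theta)=\|\mu_{X(\theta+\pi e_j)}-\mu_{X(\theta)}\|_{D_j}$. For uniform $\theta\in[0,2\pi]^J$, integration along the $j$-th coordinate gives
$$\sum_j\mathbb E\Delta_j\le\pi\sum_j\mathbb E\|\partial_j\mu\|_{D_j}\le2\pi\Lambda n^{1/p}.\tag{6}$$

Now fix $\theta$ and let $\sigma\sim\mu_{X(\theta)}$. Adding $\pi$ to $\theta_j$ exchanges the points of pair $j$. By (4), $\Delta_j$ is the total variation distance between the laws of $(\xi_{<j},\xi_j)$ and $(\xi_{<j},-\xi_j)$. It therefore equals the mean of $|2\zeta-1|$, where $\zeta=\mathbb P(\xi_j=1\mid\xi_{<j})$.

The binary entropy of $\zeta$ is at least $1-|2\zeta-1|$ bits. With entropies measured in bits, the chain rule gives
$$\log_2N\ge\sum_jH(\xi_j\mid\xi_{<j})\ge J-\sum_j\Delta_j(\theta).$$
Averaging over $\theta$ and using (6) completes the proof. ∎

**Proof of Theorem 3.3.** Here $p=1$. We may assume that $n$ is large and that $\Lambda\le n$.

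*The clouds.* Let $h=\lfloor\log_2n\rfloor$ and $\rho_k=n^{-10k}$. Index $2^h$ of the points by $w\in\{\pm1\}^h$, and set
$$x_w=\bar z+\sum_{k=1}^hw_k\,z_{w_{<k}}.$$
The parameters are planar vectors with $|\bar z|<1$ and $\rho_k<|z_v|<2\rho_k$ for $v\in\{\pm1\}^{k-1}$. We denote them collectively by $z$. The remaining points are fixed at $(10,0),(20,0),\dots$. The parametrization is a linear bijection onto an open set of configurations of the $x_w$, with inverse
$$\bar z=2^{-h}\sum_wx_w,\qquad z_v=2^{k-1-h}\sum_{w:\,w_{<k}=v}w_kx_w.\tag{7}$$

The *$k$-label* of $x_w$ is $(w_1,\dots,w_k)$. The fixed points have the label $\perp$. Points with different $k$-labels are at distance at least $\rho_k$. Let $D_k(\sigma,\tau)$ be the fraction of slots which hold different $k$-labels under $\sigma$ and $\tau$. Then (5) holds with $T_k=n\rho_k$.

*An upper bound on the derivatives.* Consider a point of differentiability, and move only $x_w$, with a unit velocity $e$. Let $\partial_{v,e}$ denote differentiation with respect to $z_v$ in the direction $e$, and define $\bar\partial_e$ similarly for $\bar z$. By (7), the derivative of $\mu$ is
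$$\alpha_w=2^{-h}\bar\partial_e\mu+\sum_{k}w_k\,2^{k-1-h}\,\partial_{w_{<k},e}\,\mu .$$
Lemma A.2 gives $\sum_kn\rho_k\|\alpha_w\|_{D_k}\le4\Lambda$.

Now let $w$ be uniform. Apply Jensen's inequality to $w_{k+1},\dots,w_h$, which removes the terms with index larger than $k$. Then average over $w_k$, using $\|a+b\|+\|a-b\|\ge2\|b\|$. This gives
$$\mathbb E_w\|\alpha_w\|_{D_k}\ge2^{-h}\sum_{v\in\{\pm1\}^{k-1}}\|\partial_{v,e}\mu\|_{D_k}.$$
Let $\theta_v$ be the angle of $z_v$. We sum over the two coordinate directions $e$, and use $|z_v|\le2\rho_k$ and $2^h\le n$. For almost every $z$ we obtain
$$\sum_k\sum_{v\in\{\pm1\}^{k-1}}\|\partial_{\theta_v}\mu\|_{D_k}\le16\Lambda.\tag{8}$$

*A lower bound at each level.* Fix $k\le h$ with $2^{k-1}\ge16\log2N$. Let $z$ be uniform in its domain, and let $A$ be an independent uniform subset of $\{\pm1\}^{k-1}$. Let $z^A$ be obtained by negating $z_v$ for $v\in A$. Let $g_A$ be the involution which negates $w_k$ whenever $w_{<k}\in A$.

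The formulas for $X(z^A)$ and $X(z)_{g_A}$ agree up to level $k$, so these clouds are at distance at most $8n\rho_{k+1}$. By (4) and Lemma A.2,
$$\|\mu_{X(z^A)}-g_A\mu_{X(z)}\|_{D_k}\le32\Lambda\rho_{k+1}/\rho_k\le32n^{-9}.\tag{9}$$

Fix $\sigma,\tau$ in the support of $\mu_{X(z)}$. For $v\in\{\pm1\}^{k-1}$, consider the slots which under $\sigma$ hold a point with prefix $v$. Let $Z_v$ be the fraction of these slots whose $k$-labels under $g_A\sigma$ and $\tau$ differ. As functions of $A$, the $Z_v$ are independent, lie in $[0,1]$, and have mean at least $1/2$.

By Hoeffding's inequality, their average is below $1/4$ with probability at most $\exp(-2^{k-1}/8)\le1/(4N^2)$. So with probability at least $1/2$, we have $D_k(g_A\sigma,\tau)\ge2^h/(4n)\geq1/8$ for all $\sigma,\tau$ in the support. Testing with the $D_k$-distance to the support gives
$$\mathbb E_A\|g_A\mu_{X(z)}-\mu_{X(z)}\|_{D_k}\ge1/16 .$$

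We can pass from $z$ to $z^A$ by rotating the vectors $z_v$, $v\in A$, through the angle $\pi$. Such rotations preserve the law of $z$. Together with (9), this gives
$$\pi\,\mathbb E\sum_{v\in\{\pm1\}^{k-1}}\|\partial_{\theta_v}\mu\|_{D_k}\ge\frac1{16}-32n^{-9}\ge\frac1{32}.$$

There are at least $\log_2(n/\log2N)-C$ admissible values of $k$. So (8) gives $\Lambda\ge c(\log_2(n/\log2N)-C)$. Combining this with $\Lambda\ge1$ proves the theorem. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** We may assume that $n$ is large. Let $B=\lceil e^{\sqrt{\log n}}\rceil$, and let $b=B^h$ be the least power of $B$ with
$$\log b\ge\frac{\log N}n+\sqrt{\log n}+10.\tag{10}$$
Then $b\le N^{1/n}e^{C\sqrt{\log n}}$. If $b>n/\log n$, the theorem follows from $\Lambda\ge1$. So we assume $b\le n/\log n$, which also gives $h\le\sqrt{\log n}$.

*The clouds.* Form $J=\lfloor n/b\rfloor$ groups of $b$ points, and let $\rho_j=n^{-10j}$. At rest, group $j$ consists of the points
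$$\Big(10j+\rho_j\sum_{k=1}^hw_k(2B)^{-k},\ 0\Big),\qquad w\in\{0,\dots,B-1\}^h .$$
The remaining points are fixed at $(-10,0),(-20,0),\dots$.

A *$k$-cluster* is the set of points of a group with given digits $w_1,\dots,w_k$. The $k$-clusters of group $j$ are translates of each other by multiples of $\rho_j(2B)^{-k}$, and each has length less than half of this number.

*The loops.* For each group we define loops of types $k=1,\dots,h$. Each loop realizes a permutation $g$ of the group.

- For $k<h$, the permutation $g$ exchanges the digits $w_k$ and $w_{k+1}$.
- For $k=h$, it is a uniformly random permutation preserving every $(h-1)$-cluster.

Let $k^+=\min(k+1,h)$ and $s_{j,k}=\rho_j(2B)^{-k^+}$. Note that $\rho_j/n^2\le s_{j,k}\le\rho_j$. Inside each $(k-1)$-cluster, $g$ rigidly rearranges at most $B^2$ many $k^+$-clusters. Lift these to distinct heights among $s_{j,k},2s_{j,k},\dots,B^2s_{j,k}$, slide them horizontally to their destinations, and lower them. Each of the three phases takes time $1/3$.

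The speeds are at most $v_{j,k}=6B^2s_{j,k}$. Different $k^+$-clusters remain at distance at least $s_{j,k}/2$. The loop takes a cloud $X$ to $X_g$.

*The pseudometrics.* For an ordering $\sigma$, let $\mathsf Y_j$ record the slots of all the points in groups $1,\dots,j-1$. For $0\le k\le h$, let $\mathsf L_{j,k}$ record for each slot the first $k$ digits of its point if this point is in group $j$, and $\perp$ otherwise. Thus $\mathsf Y_{j+1}$ carries the same information as $(\mathsf Y_j,\mathsf L_{j,h})$.

Set $D_{j,k}(\sigma,\tau)=1$ if $\mathsf Y_j$ differs at $\sigma$ and $\tau$. Otherwise set $D_{j,k}(\sigma,\tau)=m/(2b)$, where $m\le2b$ is the number of slots in which $\mathsf L_{j,k}$ differs.

Suppose that group $j$ is on a loop of type $k$, and that each other group is at rest or on any loop. Then (5) holds for $D_{j,k}$ with $T_{j,k}=b^{1/p}s_{j,k}/2$. Indeed, if $\mathsf Y_j$ differs, the content of some slot moves by at least $\rho_{j-1}/(2n^2)\ge T_{j,k}$. Otherwise the distance is at least $m^{1/p}s_{j,k}/2\ge T_{j,k}\,m/(2b)$ whenever $m\geq1$. The numbers $T_{j,k}$ of different groups are separated by a factor of at least $n^8$.

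*Approximate invariance.* Let $\eta=1/\log n$, and give the groups independent random states. With probability $1-\eta$ a group is at rest. Otherwise it is at a uniform time on a loop of a uniform type $k_j$. Condition on the set of moving groups and on their loops. Lemma A.3, with the loop times as parameters, gives almost surely
$$\sum_{j\text{ moving}}\|\partial_j\mu\|_{D_{j,k_j}}\le48B^2\Lambda(n/b)^{1/p}.\tag{11}$$

Let $\mu^{(j)}$ be the measure $\mu_X$ of the cloud in which group $j$ is put at rest and the other groups keep their states. Define
$$\varepsilon_{j,k}=\mathbb E_g\|g^{-1}\mu^{(j)}-\mu^{(j)}\|_{D_{j,k}},$$
where $g$ is the permutation of a type $k$ loop of group $j$. By (4), $\varepsilon_{j,k}$ is at most the integral of $\|\partial_j\mu\|_{D_{j,k}}$ along the loop, averaged over $g$. Group $j$ is on a loop of type $k$ with probability $\eta/h$, independently of the other groups. Taking expectations in (11) therefore yields
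$$\sum_{j,k}\mathbb E\,\varepsilon_{j,k}\le\frac{48B^2h}{\eta}\,\Lambda\,(n/b)^{1/p}.\tag{12}$$

*The entropy of a resting group.* Fix the states, let $\mu$ be the measure of the resulting cloud, and let $\sigma\sim\mu$. Fix a resting group $j$, so that $\mu^{(j)}=\mu$, and omit $j$ from the notation. Put
$$a_k=H(\mathsf L_k\mid\mathsf L_{k-1},\mathsf Y),\qquad R_k=1+6b\,\varepsilon_k\log n .$$

For a given type $k$, let $\mu'=\mathbb E_g\,g^{-1}\mu$. Then $\|\mu'-\mu\|_{D_k}\le\varepsilon_k$, and $\mathsf Y$ has the same law under $\mu$ and $\mu'$.

For each value of $\mathsf Y$, apply Kantorovich duality to the two conditional laws of $\mathsf L_k$, with the cost $m/(2b)$. The optimal test functions can be taken with values in $[0,1]$, so together they form one function which is $1$-Lipschitz for $D_k$. Hence the average of the conditional transport costs is at most $\varepsilon_k$. This gives a coupling of $(\mathsf Y,\mathsf L_k)$ under $\mu$ with its counterpart $(\mathsf Y,\mathsf L_k')$ under $\mu'$, in which $\mathsf Y$ is shared and the expected number of differing slots is at most $2b\varepsilon_k$.

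Consider a slot which differs with probability $u$. By Fano's inequality, the entropy of its entry in $\mathsf L'_k$, given its entry in $\mathsf L_k$, is at most
$$u\log(e/u)+u\log b\le\frac1n+u(1+2\log n).$$
Summing over the slots gives $H(\mathsf L_k'\mid\mathsf L_k)\le R_k$. Therefore
$$H(\mathsf L_k'\mid\mathsf Y)\le H(\mathsf L_{k-1}\mid\mathsf Y)+a_k+R_k.\tag{13}$$

For $k<h$, jointly with $\mathsf Y$, the variable $\mathsf L_k'$ is distributed as $\mathsf L_{k-1}$ together with the $(k+1)$-th digits under $\mu$. Conditioning on the $k$-th digits can only reduce the entropy of the $(k+1)$-th digits. So the left side of (13) is at least $H(\mathsf L_{k-1}\mid\mathsf Y)+a_{k+1}$, and
$$a_k\ge a_{k+1}-R_k .$$

For $k=h$, under $\mu'$ the points of each $(h-1)$-cluster are assigned to its slots uniformly and independently. The left side of (13) then equals $H(\mathsf L_{h-1}\mid\mathsf Y)+(b/B)\log B!$. Since $B!\ge(B/e)^B$,
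$$a_h\ge b(\log B-1)-R_h .$$

It follows that every $a_k$ is at least $b(\log B-1)-\sum_lR_l$. Summing over $k$ and restoring the index $j$, we get
$$H(\mathsf L_{j,h}\mid\mathsf Y_j)\ge b(\log b-h)-h^2-6bh\log n\sum_k\varepsilon_{j,k}.\tag{14}$$

*Summing over the groups.* By the chain rule, $\log N\ge\sum_jH(\mathsf L_{j,h}\mid\mathsf Y_j)$. We discard the moving groups, apply (14) to the resting groups, and average over the states. By (12),
$$\log N\ge(1-\eta)Jb(\log b-h)-Jh^2-288B^2h^2\log^2n\cdot\Lambda\,n\,(b/n)^{1-1/p}.$$
Here $(1-\eta)Jb\ge n(1-2/\log n)$ and $0\le\log b-h\le\log n$. Also $h^2\le\log n\le b$, so $Jh^2\le n$. Dividing by $n$ and using (10), we obtain
$$288B^2\log^3n\cdot\Lambda\,(b/n)^{1-1/p}\ge\log b-h-3-\frac{\log N}n\ge7 .$$
Since $B\le2e^{\sqrt{\log n}}$ and $b\le N^{1/n}e^{C\sqrt{\log n}}$, this proves the first claim. The second follows from $(n!)^{1/n}\le n$. ∎
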